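\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\mb}{\mathbf}
\title{\textbf{Phase I Estimation of Traces of Powers of a High-Dimensional Correlation Matrix with Exact Minimax Risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limits of control charts for high-dimensional processes often involve traces of powers of the in-control correlation matrix $\brho$, which must be learned from a short Phase I sample. Ebadi, Chenouri and Steiner (2021) proposed an estimator of $\tr(\brho^3)$ from $m$ normal observations in dimension $p$. They stated its consistency under six spectral moment conditions, with $p$ growing more slowly than $m^2$. In this paper, we treat $\tr(\brho^k)$ for every fixed $k\ge2$ and obtain an expansion of the mean squared error that is uniform over all dimensions and all correlation matrices. We then determine the minimax relative mean squared error, including its constant. As $m,p\to\infty$ with $p^{k-2}=o(m^k)$, it is asymptotic to $\max\{2k^2/m,\ 2k\,p^{k-2}/m^k\}$, and our estimator attains it. Outside this range no estimator is uniformly consistent. Under the spectral conditions, the original estimator of $\tr(\brho^3)$ turns out to be consistent exactly when $p=o(m^{3/2})$, and a degrees of freedom correction extends this to the optimal range $p=o(m^3)$. As an application, we show that the Cornish-Fisher term of the control limit is estimated consistently in every dimension.
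\end{abstract}

\section{Introduction}
A modern process may yield thousands of correlated measurements per item, while the reference sample used to set up its control chart contains a few dozen items. When the dimension $p$ exceeds the sample size $m$, Hotelling's statistic is not available, and a common remedy is to standardize each measurement by its own variance (Srivastava and Du 2008; Ro et al. 2015). For normal data with correlation matrix $\brho$, the $k$th cumulant of the resulting squared distance is $2^{k-1}(k-1)!\,\tr(\brho^k)$. Calibrating the chart therefore calls for estimates of these traces.

Most earlier work concerns $k=2$. Srivastava and Du (2008) took the unbiased estimator of the corresponding covariance trace from Srivastava (2005) and evaluated it at the sample correlation matrix. Jiang and Li (2021) gave a rigorous proof of ratio consistency for an estimator of this form, provided that $p=o(m\sqrt{\tr(\brho^2)})$ and $p$ is at most polynomial in $m$. Ebadi et al. (2021) carried the construction over to $k=3$ in order to add a Cornish-Fisher term to their control limit. Their Theorem 1 asserts consistency when $p^{-1}\tr(\brho^i)$ has a finite positive limit for $i\le6$ and $p=O(m^{1/\zeta})$ with $1/2<\zeta\le1$. Central limit theorems for more general spectral statistics of sample correlation matrices are available when $p$ is proportional to $m$; see Gao et al. (2017) and Yin et al. (2023). More recently, Chen et al. (2026) and Heiny et al. (2026) studied the second power for independent heavy-tailed coordinates.

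More is known for a covariance matrix $\bSig$. Li et al. (2014) and Kong and Valiant (2017) estimated $\tr(\bSig^k)$ by averaging products of inner products along cycles of observations. They showed that a sample size of order $p^{1-2/k}$ is necessary and sufficient for a fixed relative accuracy, and the upper bound of Kong and Valiant also covers non-normal data. Li and Woodruff (2016) extended the lower bound to general linear sketches. These results do not identify the constant in the risk. Their upper bounds also do not apply to correlations, because dividing by $p$ estimated variances makes all the observations dependent.

In this paper, we solve the estimation problem for $\tr(\brho^k)$ in the normal model to first order. We find the mean squared error of a natural estimator with no condition on $\brho$ and no relation between $p$ and $m$. For $k=2$ this removes both conditions of Jiang and Li (2021). For $k=3$ it corrects Theorem 1 of Ebadi et al. (2021) and replaces its hypotheses by a condition that is necessary and sufficient for consistency in mean square. We also prove that the estimator is asymptotically minimax with the exact constant. To our knowledge, this constant was not previously known for any $k\ge 3$.

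Section 2 introduces the estimator, gives its risk and relates it to the earlier proposal. Section 3 compares it with all other estimators, Section 4 applies it to the control limit, and Section 5 concludes. The main proofs are in Appendices A and B.

\section{Proposed Method}
This section first defines the estimator and states the risk expansion. It then examines the effect of confusing the sample size with the degrees of freedom.

\subsection{Charting statistic and trace estimation}
We work throughout under the following model.

\begin{assumption}
The Phase I observations $\mb X_1,\dots,\mb X_m$ are independent $N_p(\bmu,\bSig)$ vectors. Both parameters are unknown, and the diagonal part $\mb D$ of $\bSig$ is nonsingular.
\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\brho=\mb D^{-1/2}\bSig\mb D^{-1/2}$, and write
$$n=m-1,\qquad t_l=\tr(\brho^l).$$
The order $k\ge2$ is fixed, and $\|\cdot\|_r$ denotes the Schatten norm, that is, the $\ell_r$ norm of the singular values. The chart of Ebadi et al. (2021) signals when
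\begin{equation}\label{chart}
\frac{(\mb X-\bmu)'\mb D^{-1}(\mb X-\bmu)-p}{\sqrt{2t_2}}>z_\alpha+\frac{\sqrt2}{3}\,\gamma\,(z_\alpha^2-1),\qquad \gamma=\frac{t_3}{t_2^{3/2}},
\end{equation}
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$.

Helmert's transformation turns the centred data into an $n\times p$ matrix with independent $N_p(\mb0,\bSig)$ rows. Denote its columns by $\mb z_1,\dots,\mb z_p$ and put
$$\mb A=\sum_{j=1}^p\frac{\mb z_j\mb z_j'}{|\mb z_j|^2}.$$
This $n\times n$ matrix has the same nonzero eigenvalues as the sample correlation matrix $\mb R$. For $n\ge k$, let $\mb e_1,\dots,\mb e_k$ be a uniformly distributed orthonormal frame in $\mathbb R^n$, independent of the data. We estimate $t_k$ by
\begin{equation}\label{Tk}
T_k=n^k\,\E_{\mb e}\left[(\mb e_1'\mb A\mb e_2)(\mb e_2'\mb A\mb e_3)\cdots(\mb e_k'\mb A\mb e_1)\right].
\end{equation}
This is the cycle product of Li et al. (2014) and Kong and Valiant (2017), averaged over rotations as in the finite free cumulants of Kunisky et al. (2024). With $n^{-1}\sum_j\mb z_j\mb z_j'$ in place of $\mb A$, it would be unbiased for $\tr(\bSig^k)$. Thus \eqref{Tk} follows the recipe of Srivastava and Du (2008) and Ebadi et al. (2021) at every order.

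The right side of \eqref{Tk} is an orthogonally invariant homogeneous polynomial of degree $k$ in $\mb A$, and it is unchanged when a multiple of $\mb I$ is added to $\mb A$. Hence it is a polynomial in the traces of $(\mb A-p\,\mb I/n)^l$, $2\le l\le k$. For $k=2,3$ only one term is possible, and evaluation at a projection of rank one gives its coefficient:
\begin{align}
T_2&=\frac{n^2\,a_2}{(n-1)(n+2)},& a_2&=\tr(\mb R^2)-\frac{p^2}{n},\label{T2}\\
T_3&=\frac{n^4\,a_3}{(n-1)(n^2-4)(n+4)},& a_3&=\tr(\mb R^3)-\frac{3p}{n}\tr(\mb R^2)+\frac{2p^3}{n^2}.\label{T3}
\end{align}

To describe the risk, let $d_j=(\brho^k)_{jj}$ and define
\begin{gather*}
v_k=t_{2k}-2\sum_jd_j(\brho^{k+1})_{jj}+\sum_{i,j}d_id_j\rho_{ij}^2,\qquad
\xi_k=\frac{t_2^k}{n^kt_k^2},\\
b_r=\frac{t_2^{r-1}\,t_{2k-2r+2}}{n^r},\qquad r=1,\dots,k.
\end{gather*}
Lemma \ref{elem} in Appendix A shows that $0\le v_k\le t_{2k}\le t_k^2$ and $\xi_k\le p^{k-2}/n^k$.

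\begin{theorem}\label{risk}
For every $k\ge2$ there is $n_0$ such that, for all $n\ge n_0$, all $p\ge1$ and all $\brho$, we have $\E T_k=t_k\,[1+O(1/n)]$ and
\begin{equation}\label{mse}
\E(T_k-t_k)^2=\frac{2k^2v_k}{n}+\frac{2k\,t_2^k}{n^k}+O\left(\frac{t_k^2}{n^2}+\sum_{r=2}^{k-1}b_r+\frac{b_k}{n}\right).
\end{equation}
Consequently,
\begin{equation}\label{rel}
\E\left(\frac{T_k}{t_k}-1\right)^2=\frac{2k^2v_k}{n\,t_k^2}+2k\,\xi_k+O\left(n^{-1/k}\left(\frac1n+\xi_k\right)\right).
\end{equation}
The implied constants depend only on $k$. In particular, along any sequence of models with $m\to\infty$, we have $T_k/t_k\to1$ in mean square if and only if $\xi_k\to0$.
\end{theorem}
Theorem \ref{risk} is proved in Appendix A.

Since $\xi_2=n^{-2}$, the estimator $T_2$ is always ratio consistent. So is the estimator of Jiang and Li (2021), which equals $a_2+p/n$, because $p\le t_2$. For $k=3$, the condition $p=o(m^3)$ suffices for every $\brho$. Strong dependence permits larger dimensions. For example, if all correlations equal a fixed positive number, then $\xi_k=O(n^{-k})$ and $p$ may grow arbitrarily fast. Note that Theorem \ref{risk} also covers dimensions so large that the sample variances are not uniformly consistent.

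\subsection{Degrees of freedom correction}
The estimator in Theorem 1 of Ebadi et al. (2021) is
$$\widetilde T=\tr(\mb R^3)-\frac{3p}{m}\tr(\mb R^2)+\frac{2p^3}{m^2}.$$
It differs from $a_3$ only in having $m$ in place of $m-1$. In high dimensions this difference is not negligible.

\begin{corollary}\label{df}
Suppose that $t_3=O(p)$ and $m\to\infty$. Then
$$\frac{\widetilde T-t_3}{p}=-\frac{p^2}{m^3}+o_P\left(1+\frac{p^2}{m^3}\right).$$
Hence $(\widetilde T-t_3)/p\to0$ in probability if and only if $p=o(m^{3/2})$. In contrast, $(a_3-t_3)/p\to0$ in probability whenever $p=o(m^3)$.
\end{corollary}
\begin{proof}
Both $t_2$ and $t_3$ are of exact order $p$. By \eqref{T2}, \eqref{T3} and \eqref{rel}, we have $a_2=O_P(p)$ and $(a_3-t_3)/p=O_P(n^{-1/2}+p^{1/2}n^{-3/2})$. Direct algebra gives
$$\widetilde T=a_3+\frac{3p\,a_2}{mn}-\frac{(m-2)\,p^3}{m^2n^2}.$$
It remains to observe that $p^{1/2}n^{-3/2}=(p^2/n^3)^{1/4}n^{-3/4}$ and $p/n^2=(p^2/n^3)^{1/2}n^{-1/2}$ are both $o(1+p^2/m^3)$.
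\end{proof}

The case $\brho=\mb I$, $p=\lfloor m^{3/2}\rfloor$ satisfies the assumptions of Ebadi et al. (2021), yet $\widetilde T/p\to0$ in probability while $t_3/p=1$. Their theorem therefore fails as printed when $\zeta\le2/3$. The reason is that its proof treats the $m$ centred observations as independent. Once $m$ is replaced by $m-1$, the conclusion holds in the larger range $p=o(m^3)$.

\section{Performance evaluation}
In this section, we compare $T_k$ with all measurable functions $T$ of the Phase I data. The comparison is analytic, and its first criterion is the minimax relative risk
$$\mathcal R_k(m,p)=\inf_T\,\sup_{\bmu,\bSig}\,\E\left(\frac{T}{t_k}-1\right)^2,$$
where the supremum is over the whole model of Assumption 1.

\begin{theorem}\label{minimax}
Let $k\ge2$ and $m,p\to\infty$.
\begin{itemize}
\item[(a)] If $p^{k-2}=o(m^k)$, then
\begin{equation}\label{const}
\mathcal R_k(m,p)=[1+o(1)]\,\max\left\{\frac{2k^2}{m},\ \frac{2k\,p^{k-2}}{m^k}\right\},
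\end{equation}
and the maximal relative risk of $T_k$ is $[1+o(1)]\,\mathcal R_k(m,p)$.
\item[(b)] If $\liminf p^{k-2}/m^k>0$, then for some $c>0$,
$$\liminf\ \inf_T\,\sup_{\bmu,\bSig}\,\Pr\left(|T/t_k-1|>c\right)>0.$$
\end{itemize}
\end{theorem}

For the third trace, the minimax risk is asymptotic to $\max\{18/m,\ 6p/m^3\}$, so the least favourable process changes at $p=3m^2$. Below this point it has a single dominant factor. Above it, the characteristics are nearly uncorrelated. The two terms combine as a maximum because, for $k\ge3$, a few large eigenvalues and a flat remainder of the spectrum cannot both account for most of $t_k$.

A minimax estimator could still be wasteful away from the least favourable processes. The next result excludes this when $p/m\to\infty$, under a condition that for $k=3$ is implied by the spectral assumption of Ebadi et al. (2021).

\begin{assumption}
The reference correlation matrices $\brho^0=\brho^0_p$, with eigenvalues $\lambda_1^0\ge\dots\ge\lambda_p^0$, satisfy $\tr[(\brho^0)^{2k}]\le Mp$ for a constant $M$.
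\end{assumption}

Let $\mathcal N_\epsilon$ be the set of $(\bmu,\bSig)$ whose correlation eigenvalues satisfy $e^{-\epsilon}\lambda_j^0\le\lambda_j\le e^{\epsilon}\lambda_j^0$ for all $j$.

\begin{theorem}\label{local}
Let $k\ge3$, fix $\epsilon>0$, and suppose that Assumption 2 holds and $m\to\infty$.
\begin{itemize}
\item[(a)] If $p/m\to\infty$ and $p^{k-2}=o(m^k)$, then
$$\inf_T\,\sup_{\mathcal N_\epsilon}\ \frac{\E(T-t_k)^2}{2k\,t_2^k/m^k}\longrightarrow1.$$
For $T=T_k$, the ratio tends to one uniformly on $\mathcal N_\epsilon$.
\item[(b)] Theorem \ref{minimax}(b) remains true with the supremum restricted to $\mathcal N_\epsilon$.
\end{itemize}
\end{theorem}
Theorems \ref{minimax} and \ref{local} are proved in Appendix B. Part (b) shows that the range $p=o(m^3)$ in Corollary \ref{df} cannot be enlarged by any estimator, even if every eigenvalue is known in advance to within one percent.

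\section{Application to the control limit}
The right side of \eqref{chart} involves $t_3$ only through $\gamma\in(0,1]$. Since $\xi_3=1/(n^3\gamma^2)$, the estimator $T_3$ loses its relative accuracy only when $\gamma$ is very small. This leads to a guarantee that is free of the dimension. Put $\widehat\gamma=T_3/T_2^{3/2}$, with $0/0=0$.

\begin{corollary}
As $m\to\infty$, uniformly over all $p$ and all $\brho$,
$$\widehat\gamma-\gamma=O_P\left(\gamma\,m^{-1/2}+m^{-3/2}\right).$$
\end{corollary}
\begin{proof}
Multiplying \eqref{rel} for $k=3$ by $\gamma^2$ gives $\E(T_3/t_2^{3/2}-\gamma)^2=O(\gamma^2/n+n^{-3})$. For $k=2$, it gives $T_2/t_2=1+O_P(n^{-1/2})$. The claim follows by division.
\end{proof}

Thus the estimated Cornish-Fisher limit approaches its population value for every normal process, including highly correlated ones. This statement concerns the right side of \eqref{chart}. The effect of estimating $\bmu$ and $\mb D$ on the left side is a separate question.

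\section{Conclusion}
Traces of powers of a correlation matrix can be estimated from far fewer observations than variables, without any structural assumption. We obtained a uniform expansion of the risk of $T_k$, the exact range of dimensions in which uniformly consistent estimation is possible, and the exact asymptotic minimax risk within that range. For the Cornish-Fisher chart, the practical recommendation is to use \eqref{T2} and \eqref{T3}. Like Theorem 1 of Ebadi et al. (2021), our results assume an uncontaminated normal sample. They do not cover estimates computed from a subset selected by a robust algorithm, and that case remains a topic for further research.

\section*{References}
\begin{enumerate}
\item[] Banerjee, D., Ma, Z. 2022. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. {\it Annals of Statistics, 50}, 1910--1932.
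\item[] Chen, H., Pan, G., Wang, C. 2026. Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.
\item[] Collins, B., \'Sniady, P. 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\it Communications in Mathematical Physics, 264}, 773--795.
\item[] Ebadi, M., Chenouri, S., Steiner, S. H. 2021. Phase I analysis of high-dimensional processes in the presence of outliers. arXiv:2110.13689.
\item[] Gao, J., Han, X., Pan, G., Yang, Y. 2017. High dimensional correlation matrices: the central limit theorem and its applications. {\it Journal of the Royal Statistical Society B, 79}, 677--693.
\item[] Gill, R. D., Levit, B. Y. 1995. Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli, 1}, 59--79.
\item[] Heiny, J., Hu, X., Seo, F. 2026. Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.
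\item[] Jiang, T., Li, P. 2021. Mean test with fewer observation than dimension and ratio unbiased estimator for correlation matrix. arXiv:2108.06892.
\item[] Kong, W., Valiant, G. 2017. Spectrum estimation from samples. {\it Annals of Statistics, 45}, 2218--2247.
\item[] Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. {\it Advances in Mathematics, 31}, 16--30.
\item[] Kunisky, D., Moore, C., Wein, A. S. 2024. Tensor cumulants for statistical inference on invariant distributions. {\it Proceedings of FOCS 2024}.
\item[] Li, Y., Nguyen, H. L., Woodruff, D. P. 2014. On sketching matrix norms and the top singular vector. {\it Proceedings of SODA 2014}, 1562--1581.
\item[] Li, Y., Woodruff, D. P. 2016. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. {\it Proceedings of APPROX/RANDOM 2016}, 39:1--39:11.
\item[] Lieb, E. H., Thirring, W. E. 1976. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. {\it Studies in Mathematical Physics}, 269--303. Princeton University Press.
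\item[] Mingo, J. A., Speicher, R. 2012. Sharp bounds for sums associated to graphs of matrices. {\it Journal of Functional Analysis, 262}, 2272--2288.
\item[] Ro, K., Zou, C., Wang, Z., Yin, G. 2015. Outlier detection for high-dimensional data. {\it Biometrika, 102}, 589--599.
\item[] Robbins, H. E. 1939. A theorem on graphs, with an application to a problem of traffic control. {\it American Mathematical Monthly, 46}, 281--283.
\item[] Srivastava, M. S. 2005. Some tests concerning the covariance matrix in high dimensional data. {\it Journal of the Japan Statistical Society, 35}, 251--272.
\item[] Srivastava, M. S., Du, M. 2008. A test for the mean vector with fewer observations than the dimension. {\it Journal of Multivariate Analysis, 99}, 386--402.
\item[] Yin, Y., Zheng, S., Zou, T. 2023. Central limit theorem of linear spectral statistics of high-dimensional sample correlation matrices. {\it Bernoulli, 29}, 984--1006.
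\end{enumerate}

\appendix
\section*{Appendix A}
This appendix proves Theorem \ref{risk}. We write the first two moments of $T_k$ as finite combinations of sums indexed by graphs, and we bound those sums by traces of $\brho$ with no factor depending on $p$. By scale invariance we may take $\bSig=\brho$. We begin with some elementary inequalities.

\begin{lemma}\label{elem}
We have $0\le v_k\le t_{2k}\le t_k^2$ and $\xi_k\le p^{k-2}/n^k$. For $2\le r\le k-1$, we also have $b_r/t_k^2\le n^{-1/k}(n^{-1}+\xi_k)$.
\end{lemma}
\begin{proof}
First, $v_k=\|\brho^k-\brho^{1/2}\,{\rm diag}(d_j)\,\brho^{1/2}\|_2^2\ge0$. For fixed $j$, the numbers $(\brho^l)_{jj}$ are the moments of a probability measure on $[0,\infty)$ with mean one. Log-convexity of moments gives $d_j(\brho^2)_{jj}\le(\brho^{k+1})_{jj}$. Therefore
$$\sum_{i,j}d_id_j\rho_{ij}^2\le\sum_jd_j^2(\brho^2)_{jj}\le\sum_jd_j(\brho^{k+1})_{jj},$$
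and $v_k\le t_{2k}\le t_k^2$. The bound on $\xi_k$ is H\"older's inequality.

For the last claim, put $l=2k-2r+2$, $x=\xi_k^{1/k}$, $\vartheta=\max\{0,(k-l)/(k-2)\}$ and $a=(r-1+\vartheta)/k\in(0,1)$. We have $t_l/t_k^{l/k}\le(nx)^\vartheta$, by monotonicity of norms if $l\ge k$ and by H\"older's inequality if $l<k$. Hence
$$\frac{b_r}{t_k^2}=\frac{x^{r-1}}{n}\,\frac{t_l}{t_k^{l/k}}\le\xi_k^a\,n^{-(1-a)}\,n^{\vartheta-a}\le(\xi_k+n^{-1})\,n^{\vartheta-a}.$$
Finally, $k(a-\vartheta)$ equals $r-1$ if $\vartheta=0$ and $k(k-r)/(k-2)$ otherwise. Both values are at least one.
\end{proof}

Graphs below have vertex set $\{1,\dots,L\}$ and may have multiple edges, but no loops. A graph is {\it even} if all its degrees are even. For $J=(j_1,\dots,j_L)\in\{1,\dots,p\}^L$, let $\rho_G(J)$ be the product of $\rho_{j_xj_y}$ over the edges $xy$ of $G$. If the components of $G$ have $l_1,\dots,l_c$ vertices, put $t(G)=t_{l_1}\cdots t_{l_c}$. The next lemma is a Schatten norm counterpart, for correlation matrices, of the operator norm bounds of Mingo and Speicher (2012).

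\begin{lemma}\label{graph}
Let $G$ be an even graph with $|G|$ edges. For arbitrarily dependent random weights $w_x(j)$,
$$\E\left|\sum_J\rho_G(J)\prod_xw_x(j_x)\right|\le2^{|G|}\,t(G)\prod_x\max_j\left(\E|w_x(j)|^L\right)^{1/L}.$$
\end{lemma}
\begin{proof}
The columns $\mb h_j$ of $\brho^{1/2}$ are unit vectors with $\mb h_i'\mb h_j=\rho_{ij}$. For $w\in\mathbb R^p$, put $\mb M_w=\sum_j|w(j)|\,\mb h_j\mb h_j'$ and $N_r(w)=\|\mb M_w\|_r$.

{\it Step 1.} Let $\mb B\succeq0$, $\kappa\in\{1/2,1\}$ and $1/r+1/s\le1$. Define $\widetilde w(j)=w(j)(\mb h_j'\mb B\mb h_j)^\kappa$ and $1/\widetilde r=1/r+\kappa/s$. We claim that
\begin{equation}\label{absorb}
N_{\widetilde r}(\widetilde w)\le N_r(w)\,\|\mb B\|_s^\kappa.
\end{equation}
This is clear for $s=\infty$. Otherwise, normalize $\|\mb B\|_s=1$, let $r^*$ be the exponent conjugate to $r$, and put $a=\kappa r^*/s\le1$. If $a=1$, the claim reads $\tr(\mb M_w\mb B)\le\|\mb M_w\|_r$, which is H\"older's inequality. If $a<1$, then $q=r^*/(1-a)$ is conjugate to $\widetilde r$. Take $\mb K\succeq0$ with $\|\mb K\|_q=1$. Since $s/r^*\ge1$ and $q/r^*\ge1$, the inequalities of Young and Jensen give
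$$(\mb h_j'\mb B\mb h_j)^\kappa\,(\mb h_j'\mb K\mb h_j)\le\mb h_j'\left[a\,\mb B^{s/r^*}+(1-a)\,\mb K^{q/r^*}\right]\mb h_j.$$
The matrix in brackets has $r^*$-norm at most one. Multiplying by $|w(j)|$ and summing, we obtain $\tr(\mb M_{\widetilde w}\mb K)\le\|\mb M_w\|_r$. Duality proves \eqref{absorb}.

{\it Step 2.} We show that if $G$ is connected and has no bridge, then for deterministic weights and finite positive exponents with $\sum_x1/r_x=1$,
\begin{equation}\label{holder}
\left|\sum_J\rho_G(J)\prod_xw_x(j_x)\right|\le2^{|G|}\prod_xN_{r_x}(w_x).
\end{equation}
We use induction on $|G|$. For a single vertex, \eqref{holder} holds because $N_1(w)=\sum_j|w(j)|$. Otherwise, by the ear decomposition (Robbins 1939), $G$ arises from a smaller connected graph $G_0$ without bridges by adding a path $x,u_1,\dots,u_l,y$. Here $x,y\in G_0$ may coincide, and the $l\ge0$ inner vertices are new. Summing over the inner indices produces the factor $\mb h_{j_x}'\mb B\mb h_{j_y}$, where
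$$\mb B=\prod_{i=1}^l\Big(\sum_jw_{u_i}(j)\,\mb h_j\mb h_j'\Big),\qquad\|\mb B\|_s\le\prod_{i=1}^lN_{r_{u_i}}(w_{u_i}),\qquad\frac1s=\sum_{i=1}^l\frac1{r_{u_i}}.$$
The norm bound uses H\"older's inequality and the fact that $-\mb M\preceq\mb K\preceq\mb M$ implies $\|\mb K\|_r\le\|\mb M\|_r$. For $l=0$ we take $\mb B=\mb I$ and $s=\infty$.

Put $\mb B_1=(\mb B\mb B')^{1/2}$ and $\mb B_2=(\mb B'\mb B)^{1/2}$. By the singular value decomposition, $\mb h_i'\mb B\mb h_j=\mb a_i'\mb b_j$ for vectors with $|\mb a_i|^2=\mb h_i'\mb B_1\mb h_i$ and $|\mb b_j|^2=\mb h_j'\mb B_2\mb h_j$. If $x=y$, we absorb the factor into $w_x$. Its modulus is at most $\mb h_j'(\mb B_1+\mb B_2)\mb h_j/2$, so the induction hypothesis and \eqref{absorb} with $\kappa=1$ give \eqref{holder}.

If $x\ne y$, we use Grothendieck's inequality in the form of Krivine (1979). For any finite families $\mb a_i,\mb b_j$ there are random signs $\varepsilon_i,\widetilde\varepsilon_j$ such that
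$$\mb a_i'\mb b_j=K_0\,|\mb a_i|\,|\mb b_j|\,\E(\varepsilon_i\widetilde\varepsilon_j),\qquad K_0=\frac{\pi}{2\log(1+\sqrt2)}<2.$$
For fixed signs, absorb $\varepsilon_i|\mb a_i|$ into $w_x$ and $\widetilde\varepsilon_j|\mb b_j|$ into $w_y$. Apply the induction hypothesis with $1/r_x$ and $1/r_y$ each increased by $1/(2s)$, and then \eqref{absorb} with $\kappa=1/2$ at both vertices. Averaging over the signs proves \eqref{holder}.

{\it Step 3.} An even graph has no bridge. On a component with $l$ vertices, we apply \eqref{holder} with all exponents equal to $l$. The inequality of Lieb and Thirring (1976), $\tr(\mb B^{1/2}\mb K\mb B^{1/2})^l\le\tr(\mb K^l\mb B^l)$ for $\mb B,\mb K\succeq0$, gives $N_l(w)^l\le\sum_j|w(j)|^l(\brho^l)_{jj}$. By Minkowski's inequality with exponent $L/l$,
$$\left(\E N_l(w)^L\right)^{1/L}\le t_l^{1/l}\max_j\left(\E|w(j)|^L\right)^{1/L}.$$
The sum over $J$ factorizes over the components, and H\"older's inequality for the $L$ random factors finishes the proof.
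\end{proof}

We now derive a version of Wick's formula for $\mb A$. Given $J$, abbreviate $\varrho_{xy}=\rho_{j_xj_y}$, so that $\varrho_{xx}=1$. Suppose that each vertex $x$ has two {\it slots}, which carry fixed orthonormal vectors $\mb a_x,\mb b_x\in\mathbb R^n$. For a pairing $P$ of the $2L$ slots, let $\omega(P)$ be the product of the inner products of the paired vectors. We discard pairings that join the two slots of one vertex, since they have $\omega(P)=0$. Every other pairing defines a graph $\Gamma_P$ that is a disjoint union of cycles of length at least two.

\begin{lemma}\label{wick}
For $n\ge n_0(L)$,
$$\E\prod_{x=1}^L(n\,\mb a_x'\mb A\mb b_x)=\sum_P\omega(P)\,\Psi(\Gamma_P),$$
where $\Psi(\Gamma)$ does not depend on the vectors and
\begin{gather}
\Psi(\Gamma)=t(\Gamma)+\frac{\beta(\Gamma)}n+O\left(\frac{t(\Gamma)}{n^2}\right),\qquad\beta(\Gamma)=O(t(\Gamma)),\label{Psi}\\
\beta(\Gamma)=2\sum_J\left[\Big(L+\sum_{x<y}\varrho_{xy}^2\Big)\rho_\Gamma(J)-\sum_{xy\in\Gamma}\sum_{u=1}^L\varrho_{xu}\varrho_{uy}\,\rho_{\Gamma\setminus xy}(J)\right].\label{beta}
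\end{gather}
Edges are counted with multiplicity, and the constants depend only on $L$.
\end{lemma}
\begin{proof}
{\it Step 1.} Write $|\mb z|^{-2}=\int_0^\infty e^{-\tau|\mb z|^2}d\tau$ in each factor. For fixed $J$, put $\brho_J=(\varrho_{xy})$, $\mb D_\tau={\rm diag}(\tau_1,\dots,\tau_L)$, and
$$\delta=\det(\mb I+2\brho_J\mb D_\tau),\qquad\mb C=(\mb I+2\brho_J\mb D_\tau)^{-1}\brho_J.$$
The weight $\exp(-\sum_x\tau_x|\mb z_{j_x}|^2)$ has mean $\delta^{-n/2}$. Under the law tilted by this weight, the rows of $(\mb z_{j_1},\dots,\mb z_{j_L})$ are independent $N_L(\mb0,\mb C)$, also when $\brho_J$ is singular. Wick's formula gives the asserted identity with
$$\Psi(\Gamma)=n^L\sum_J\int_{(0,\infty)^L}\delta^{-n/2}\prod_{xy\in\Gamma}C_{xy}\,d\tau.$$
The integrals converge absolutely for $n>2L$, because $|C_{xy}|\le1$ and $\E\prod_x|\mb z_{j_x}|^{-2}<\infty$.

{\it Step 2.} By Cramer's rule, $\delta C_{xy}$ is a polynomial in $\tau$ and the off-diagonal entries of $\brho_J$. Regard these entries as indeterminates, so that their monomials are graphs. Conjugating $\brho_J$ by a diagonal matrix of signs $\varepsilon_u$ multiplies $\delta C_{xy}$ by $\varepsilon_x\varepsilon_y$. For $x\ne y$, every graph occurring in $\delta C_{xy}$ therefore has odd degree exactly at $x$ and $y$, and so contains a path between them. Since $\Gamma$ has $L$ edges,
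$$\delta^L\prod_{xy\in\Gamma}C_{xy}=\sum_\alpha Q_\alpha(\brho_J)\,\tau^\alpha$$
is a polynomial that depends only on $\Gamma$. Each graph $G$ occurring in it is even, and each cycle of $\Gamma$ has all its vertices in one component of $G$. Call such graphs {\it admissible}. They satisfy $t(G)\le t(\Gamma)$, because $t_{a+b}\le t_at_b$. Adding the edges of an even graph preserves admissibility.

Let $N=n+2L$, and let $Y_j\sim\chi_N^2$ be the squared column norms of an $N\times p$ matrix with independent $N_p(\mb0,\brho)$ rows. Then $\delta^{-N/2}=\E\exp(-\sum_x\tau_xY_{j_x})$. Integration over $\tau$ gives the finite expansion
\begin{equation}\label{finite}
\Psi(\Gamma)=\sum_\alpha\frac{\alpha!}{n^{|\alpha|}}\ \E\sum_JQ_\alpha(\brho_J)\prod_x\left(\frac n{Y_{j_x}}\right)^{\alpha_x+1}.
\end{equation}

{\it Step 3.} Any fixed moment of $n/Y_j$ is bounded for large $n$. By Lemma \ref{graph}, the terms of \eqref{finite} with $|\alpha|\ge2$ are $O(t(\Gamma)/n^2)$. In the other terms, put $\zeta_j=Y_j/n-1$ and expand each $(1+\zeta_{j_x})^{-\alpha_x-1}$ to third order. For large $n$, the term of order $i$ has $L$th moment norm $O(n^{-i/2})$. The remainder, which we count as order four, has norm $O(n^{-2})$. By Lemma \ref{graph} again, all products of total order at least four contribute $O(t(\Gamma)/n^2)$.

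The expectations of the remaining products are determined by the joint cumulants
$$\E\zeta_i=\frac{2L}n,\qquad{\rm Cov}(\zeta_i,\zeta_j)=\frac{2N\rho_{ij}^2}{n^2},\qquad{\rm cum}(\zeta_i,\zeta_j,\zeta_l)=\frac{8N\rho_{ij}\rho_{jl}\rho_{li}}{n^3}.$$
These involve only even graphs, and Lemma \ref{graph} with unit weights bounds every resulting sum over $J$ by $O(t(\Gamma))$. Up to a total error $O(t(\Gamma)/n^2)$, we may therefore replace the expected product in \eqref{finite} by $1$ when $|\alpha|=1$, and by
$$1+\frac1n\Big(2L-2L^2+2\sum_{x<y}\varrho_{xy}^2\Big)$$
when $\alpha=0$. To first order in $\tau$, we have $\delta=1+2\sum_x\tau_x$ and $\mb C=\brho_J-2\brho_J\mb D_\tau\brho_J$. Thus $Q_0=\rho_\Gamma$ and
$$\sum_{|\alpha|=1}Q_\alpha=2L^2\rho_\Gamma-2\sum_{xy\in\Gamma}\sum_u\varrho_{xu}\varrho_{uy}\,\rho_{\Gamma\setminus xy}.$$
Together with $\sum_J\rho_\Gamma(J)=t(\Gamma)$, this proves the expansion of $\Psi$. All graphs in \eqref{beta} are admissible, so $\beta(\Gamma)=O(t(\Gamma))$.
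\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
Each vector $\mb e_i$ occupies two slots in \eqref{Tk}, which we call {\it twins}. In $\E T_k$, only the pairing of all twins has nonzero weight. Hence $\E T_k=\Psi(\Gamma_1)$, where $\Gamma_1$ is a $k$-cycle, and \eqref{Psi} gives the bias bound.

For $\E T_k^2$, take two independent frames $(\mb e_i)$ and $(\mb f_i)$ and apply Lemma \ref{wick} conditionally on them, with $L=2k$. In a pairing of nonzero weight, each slot is paired with its twin or with a slot of the other frame. So for some $\nu\in\{0,\dots,k\}$, exactly $\nu$ vectors of each frame have both their slots paired across, and there are $2\nu$ cross edges.

{\it The case $\nu=0$.} The weight is one, and the graph $\Gamma_2$ consists of two $k$-cycles. In $\beta(\Gamma_2)-2t_k\beta(\Gamma_1)$, only the terms of \eqref{beta} that involve both cycles survive. There are $k^2$ pairs $x<y$ in different cycles, and each contributes $2\sum_{i,j}d_id_j\rho_{ij}^2$. There are $2k^2$ choices of an edge in one cycle and a vertex $u$ in the other, and each contributes $-2\sum_jd_j(\brho^{k+1})_{jj}$. Therefore
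\begin{equation}\label{nu0}
\Psi(\Gamma_2)-2t_k\Psi(\Gamma_1)+t_k^2=\frac{2k^2(v_k-t_{2k})}n+O\left(\frac{t_k^2}{n^2}\right).
\end{equation}

{\it The case $\nu\ge1$.} The inner products $\mb e_i'\mb f_j$ are distributed as entries of a Haar orthogonal matrix. After these entries are multiplied by $\sqrt n$, any fixed joint moment equals that of independent standard normal variables up to $O(1/n)$ (Collins and \'Sniady 2006). Call $P$ {\it matched} if twins are always paired across with twins. Then
$$\E\,\omega(P)=n^{-\nu}\left[1\{P\text{ is matched}\}+O(1/n)\right].$$
Both original cycles have been cut, so every cycle of $\Gamma_P$ contains at least two cross edges. The number $c$ of cycles is thus at most $\nu$. Log-convexity gives $t_at_b\le t_2t_{a+b-2}$ for $a,b\ge2$, whence $t(\Gamma_P)\le n^cb_c$. So $P$ contributes $O(n^{c-\nu}b_c)$. As $b_1/n\le t_k^2/n^2$, this belongs to the remainder of \eqref{mse} unless $c=\nu=1$ or $c=\nu=k$.

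There are $2k^2$ pairings with $\nu=1$. All are matched and give a single cycle of length $2k$, so together they contribute $2k^2t_{2k}/n+O(t_k^2/n^2)$.

If $c=\nu=k$, the graph consists of $k$ double edges and $t(\Gamma_P)=t_2^k$. Unmatched pairings of this type contribute $O(b_k/n)$. For $k\ge3$, the matched ones correspond exactly to the bijections between the frames that preserve cyclic adjacency. There are $2k$ of these, and they contribute $2k\,b_k[1+O(1/n)]$. For $k=2$ we have $b_k=t_k^2/n^2$, so no count is needed.

Adding these contributions to \eqref{nu0} proves \eqref{mse}. Lemma \ref{elem} then gives \eqref{rel} and the criterion for consistency.
\end{proof}

\section*{Appendix B}
This appendix proves Theorem \ref{local} and then Theorem \ref{minimax}. For the lower bound, we move the eigenvalues along a path that changes $t_k$ but keeps $t_1,\dots,t_{k-1}$ fixed. The score along this path is exactly the conditional expectation of a centred cycle statistic. Such statistics are known to govern likelihood ratios in spiked models; see Banerjee and Ma (2022). The bound then follows by the van Trees argument (Gill and Levit 1995).

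\begin{proof}[Proof of Theorem \ref{local}]
Uniformly on $\mathcal N_\epsilon$, every $t_l$ with $1\le l\le2k$ is of exact order $p$, so $b_r$ is of exact order $(p/n)^r$. If $p/n\to\infty$, the term $2k\,t_2^k/n^k$ dominates all the others in \eqref{mse}. This proves the assertion about $T_k$.

For the lower bounds, fix a small $\eta\in(0,\epsilon/3)$. Constants in $O(\cdot)$ depend only on $k$ and $M$, while $C_\eta$ may also depend on $\eta$ and $\epsilon$. In both parts of the theorem $p\to\infty$, and we take $m$ and $p$ large.

{\it Step 1: the path.} Put $\lambda_j(0)=a\,\lambda_j^0e^{-\eta j/p}$, where $a\in[1,e^\eta]$ makes the sum equal to $p$. Let $\mathcal J$ be the family of $k$-subsets of $\{j:\eta\le\lambda_j(0)\le1/\eta\}$ whose indices differ pairwise by at least $\eta p$. Within such a subset, the values $\lambda_j(0)$ differ pairwise by at least $\eta^3$. Write $\lambda_J=\prod_{j\in J}\lambda_j$ and consider the system
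\begin{equation}\label{ode}
\frac{d\lambda_j}{d\theta}=p^{1-k}\sum_{J\in\mathcal J,\ J\ni j}\ \frac{\lambda_J^2}{\prod_{i\in J\setminus\{j\}}(\lambda_j-\lambda_i)},\qquad j=1,\dots,p.
\end{equation}
On the box $\max_j|\lambda_j-\lambda_j(0)|\le\eta^3/4$, the right side is smooth and bounded by $C_\eta$. The solution therefore exists and stays in the box for $|\theta|\le\theta_0$, where $\theta_0>0$ does not depend on $p$. Only coordinates with $\lambda_j(0)\ge\eta$ move, so $e^{-2\eta}\lambda_j^0\le\lambda_j(\theta)\le e^{2\eta}\lambda_j^0$.

Put $V=[\sum_j(\lambda_j^0)^2]^k\ge p^k$ and $Z(\theta)=k!\sum_{J\in\mathcal J}\lambda_J^2$. We claim that
\begin{equation}\label{Z}
Z(\theta)=[1+O(\eta)]\,V.
\end{equation}
Indeed, $Z$ is obtained from the expansion of $(\sum_j\lambda_j^2)^k$ by deleting the tuples that contain an index outside the permitted range or two indices closer than $\eta p$. Indices outside the range contribute $O(\eta^2p+\eta^2\sum_j\lambda_j^4)=O(\eta^2p)$ to $\sum_j\lambda_j^2$. Close pairs satisfy $\sum_{|i-j|<\eta p}\lambda_i^2\lambda_j^2\le(2\eta p+1)\sum_j\lambda_j^4=O(\eta p^2)$. This proves \eqref{Z}.

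For any function $f$, equation \eqref{ode} gives
\begin{equation}\label{dd}
\sum_jf(\lambda_j)\frac{d\lambda_j}{d\theta}=p^{1-k}\sum_{J\in\mathcal J}\lambda_J^2\,f[J],
\end{equation}
where $f[J]$ is the divided difference of $f$ at the $k$ points $\lambda_j$, $j\in J$. It vanishes for polynomials of degree below $k-1$ and equals one for $f(\lambda)=\lambda^{k-1}$. Hence $\sum_j\lambda_j(\theta)=p$ for all $\theta$, and $\psi(\theta)=\sum_j\lambda_j(\theta)^k$ satisfies
\begin{equation}\label{psi}
\psi'(\theta)=k\,\kappa\,Z(\theta),\qquad\kappa=p^{1-k}/k!.
\end{equation}

{\it Step 2: the score.} Take $\bmu=\mb0$ and $\bSig=\mb U\bLam\mb U'$, where $\bLam={\rm diag}(\lambda_j(\theta))$ and $\mb U$ is Haar orthogonal. The $m\times p$ data matrix can be written as $\mb X=(\mb g_1,\dots,\mb g_p)\bLam^{1/2}\mb U'$ with independent $\mb g_j\sim N_m(\mb0,\mb I)$. Its law is invariant under orthogonal transformations on the right. Thus its conditional law given
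$$\mb W=\mb X\mb X'=\sum_j\lambda_j\,\mb g_j\mb g_j'$$
does not depend on $\theta$. Put $\mb H_j=\mb g_j\mb g_j'-\mb I$ and
$$S=\frac\kappa2\sum_{J\in\mathcal J}\lambda_J\sum_{(j_1,\dots,j_k)}\tr(\mb H_{j_1}\cdots\mb H_{j_k}),$$
where the inner sum is over the $k!$ orderings of $J$. Then $\E S=0$. We claim that, for every bounded measurable $\phi$,
\begin{equation}\label{score}
\frac d{d\theta}\,\E\phi(\mb W)=\E[\phi(\mb W)\,S].
\end{equation}

First let $\phi(\mb W)=\exp[-\tr(\bTh\mb W)]$ with $\bTh\succeq0$. The matrices $\mb K_j=(\mb I+2\lambda_j\bTh)^{-1}$ commute, and $\E\phi=\prod_j\det(\mb K_j)^{1/2}$. For $f(\lambda)=1/(1+2\lambda x)$ we have $f[J]=(-2x)^{k-1}/\prod_{j\in J}(1+2\lambda_jx)$. Applying \eqref{dd} at each eigenvalue $x$ of $\bTh$ and using $\mb K_j-\mb I=-2\lambda_j\bTh\mb K_j$, we get
$$\frac d{d\theta}\log\E\phi=-\sum_j\tr(\bTh\mb K_j)\frac{d\lambda_j}{d\theta}=\frac{p^{1-k}}2\sum_{J\in\mathcal J}\lambda_J\,\tr\prod_{j\in J}(\mb K_j-\mb I).$$
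Under the law tilted by $\phi$, the $\mb g_j$ are independent $N_m(\mb0,\mb K_j)$. So the right side equals $\E[\phi S]/\E\phi$, which proves \eqref{score} for these $\phi$. Next, \eqref{score} holds for all bounded $\phi$ if $S$ is replaced by the ordinary normal score $S^0=\sum_j\lambda_j'(\theta)(|\mb g_j|^2-m)/(2\lambda_j)$, summed over the moving coordinates. Laplace transforms determine finite signed measures on the positive semidefinite cone, so $\E[S\mid\mb W]=\E[S^0\mid\mb W]$. The claim follows.

We now compute $\E S^2$. Terms with different sets $J$ are orthogonal. For two orderings of the same set, use $\E[(\mb H_j)_{ab}(\mb H_j)_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. The expected product of the two traces is a sum of $2^k$ terms $m^h$, where $h$ counts the classes of identified summation indices. Each class contains an index from both traces, so $h\le k$. Equality requires the two orderings to agree up to rotation or reflection, and for $k\ge3$ it then holds for exactly one term. Hence
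\begin{equation}\label{info}
\E S^2=\tfrac12\,k\,\kappa^2m^kZ(\theta)\,[1+O(1/m)].
\end{equation}

{\it Step 3: the Bayes risk.} Give $\theta$ the density $q(\theta)=\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, for which $\int q'^2/q=\pi^2/\theta_0^2$. For a bounded estimator $T$, put $\phi(\mb W)=\E[T\mid\mb W]$. Integration by parts and \eqref{score} give
$$\int\E\left[(\phi-\psi)(S+q'/q)\right]q\,d\theta=\int\psi'q\,d\theta.$$
Let $\overline\E$ denote expectation over $\theta$, $\mb U$ and the data. By the inequalities of Jensen and Cauchy-Schwarz, followed by \eqref{Z}, \eqref{psi}, \eqref{info} and $\kappa V\ge p/k!$,
\begin{equation}\label{bayes}
\overline\E(T-\psi)^2\ge\frac{(\int\psi'q)^2}{\int(\E S^2)\,q+\pi^2/\theta_0^2}\ge\frac{1-O(\eta)}{m^k/(2kV)+C_\eta/p^2}.
\end{equation}

{\it Step 4: passage to the correlation matrix.} Let $\mb u$ be uniform on the unit sphere of $\mathbb R^p$, and let $\mb B$ be symmetric with trace zero. For every fixed $r\ge2$, we have $(\E|\mb u'\mb B\mb u|^r)^{1/r}\le C_r\|\mb B\|_2/p$. To see this, write a standard normal vector as $\mb g=|\mb g|\mb u$ with independent factors, and use $\E|\mb g|^{2r}\ge p^r$ and the moment bound $(\E|\mb g'\mb B\mb g|^r)^{1/r}\le C_r\|\mb B\|_2$. Apply this to $\bLam-\mb I$ and $\bLam^k-(\psi/p)\mb I$. By Assumption 2, every fixed moment norm of
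$$\sigma_{jj}-1\qquad\text{and}\qquad(\bSig^k)_{jj}-\psi/p$$
is $O(p^{-1/2})$, uniformly in $\theta$. Taking $r=6$ shows that the event $\mathcal E=\{\max_j|\log\sigma_{jj}|\le\eta\}$ has probability at least $1-C_\eta/p^2$. On $\mathcal E$, the ordered eigenvalues of $\brho=\mb D^{-1/2}\bSig\mb D^{-1/2}$ are within a factor $e^{\pm\eta}$ of those of $\bSig$, by the Courant-Fischer theorem. Thus $(\mb0,\bSig)\in\mathcal N_{3\eta}$ on $\mathcal E$.

Put $\mb F=\mb D^{-1}-\mb I$, so that $|F_{jj}|\le2|\sigma_{jj}-1|$ on $\mathcal E$, and expand $t_k=\tr[(\mb I+\mb F)\bSig]^k$. The term without $\mb F$ is $\psi$. Since $\sum_j(\sigma_{jj}-1)=0$, the linear term equals
$$k\sum_jF_{jj}\left[(\bSig^k)_{jj}-\frac\psi p\right]+\frac{k\psi}p\sum_j\frac{(\sigma_{jj}-1)^2}{\sigma_{jj}},$$
and its root mean square on $\mathcal E$ is $O(1)$. By H\"older's inequality, a term with $l\ge2$ factors $\mb F$ is at most $\|\mb F\|_{2k}^l\,p^{(k-l)/(2k)}\,\|\bSig\|_{2k}^k$ in modulus. Here $\|\bSig\|_{2k}^k=O(p^{1/2})$ and $\E[\|\mb F\|_{2k}^{2k}1_{\mathcal E}]=O(p^{1-k})$, so its root mean square on $\mathcal E$ is $O(p^{1-l/2})=O(1)$. Altogether, $\overline\E[(t_k-\psi)^21_{\mathcal E}]=O(1)$.

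{\it Step 5: conclusion.} Choose a constant $C$ such that $[0,Cp]$ contains $\psi(\theta)$ and all values of $t_k$ on $\mathcal N_\epsilon$. Truncating an estimator to this interval does not increase its error on $\mathcal N_\epsilon$, so we may assume $0\le T\le Cp$. Splitting according to $\mathcal E$ and using Step 4, we obtain
\begin{equation}\label{transfer}
\left[\overline\E(T-\psi)^2\right]^{1/2}\le\sup_{\mathcal N_{3\eta}}\left[\E(T-t_k)^2\right]^{1/2}+C_\eta.
\end{equation}
Recall that $V$ is of exact order $p^k$. In part (a), the term $C_\eta/p^2$ in \eqref{bayes} is negligible because $p^{k-2}=o(m^k)$. The constant in \eqref{transfer} is negligible because $V/m^k\to\infty$. Also, $t_2^k=[1+O(\eta)]V$ on $\mathcal N_{3\eta}\subset\mathcal N_\epsilon$. The lower limit of the normalized minimax risk is therefore at least $1-O(\eta)$, and we let $\eta\to0$.

In part (b), \eqref{bayes} and \eqref{transfer} give $\sup_{\mathcal N_\epsilon}\E(T-t_k)^2\ge c'p^2$ with $c'>0$ independent of $T$. Since $|T-t_k|\le Cp$ and $t_k\le Cp$, the bound in probability follows.
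\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Part (b) is vacuous for $k=2$, and for $k\ge3$ it follows from Theorem \ref{local}(b). We prove part (a).

{\it Upper bound.} For $k=2$, use \eqref{rel} with $v_2\le t_2^2$ and $\xi_2=n^{-2}$. For $k\ge3$, by \eqref{rel} and Lemma \ref{elem}, it suffices to show that
\begin{equation}\label{trade}
\frac{t_{2k}}{t_k^2}+\frac{t_2^k}{p^{k-2}t_k^2}\le1+o(1)
\end{equation}
uniformly in $\brho$ as $p\to\infty$. Let $h=\lceil\sqrt p\rceil$ and $w=\sum_{j\le h}\lambda_j^k/t_k$. Since $\lambda_j^k\le t_k/h$ for $j>h$, the first ratio is at most $w^2+1/h$. H\"older's inequality, applied separately to $j\le h$ and $j>h$, gives
$$\frac{t_2}{p^{1-2/k}\,t_k^{2/k}}\le\left(\frac hp\right)^{1-2/k}+(1-w)^{2/k}.$$
So the second ratio is at most $(1-w)^2+o(1)$, and \eqref{trade} follows.

{\it Lower bound.} Take $\bmu=\mb0$ and $\bSig=\mb I+(\lambda-1)\mb1\mb1'/p$, where $\lambda=p^{2/3}e^\theta$ and $|\theta|\le\eta$. The Fisher information for $\theta$ in the sample is $m/2$. Uniformly in $\theta$,
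$$t_k=\frac{\lambda^k+p-1}{[1+(\lambda-1)/p]^k}=[1+o(1)]\,\lambda^k,\qquad\frac{dt_k}{d\theta}=[1+o(1)]\,k\lambda^k.$$
Apply the van Trees inequality, which is the first inequality of \eqref{bayes} with the ordinary score and $\theta_0=\eta$. Dividing by the largest value of $t_k^2$ gives
$$\mathcal R_k(m,p)\ge[1+o(1)]\,\frac{k^2e^{-4k\eta}}{m/2+\pi^2/\eta^2}.$$
As $\eta$ is arbitrary, $\mathcal R_k(m,p)\ge[1+o(1)]\,2k^2/m$.

It remains to consider subsequences on which the second term in \eqref{const} is the larger one. On these, $k\ge3$ and $p/m\to\infty$. Apply Theorem \ref{local}(a) with $\brho^0=\mb I$. On $\mathcal N_\epsilon$ we have $t_2\ge p$ and $t_k\le e^{k\epsilon}p$, so
$$\mathcal R_k(m,p)\ge[1+o(1)]\,e^{-2k\epsilon}\,\frac{2k\,p^{k-2}}{m^k}.$$
Letting $\epsilon\to0$ proves \eqref{const}.
\end{proof}

\end{document}
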